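# Anti-Concentration for $f$-Differential Privacy Beyond Intervals and Half-Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan and Ramasethu showed that, at sensitivity 1, no $f$-differentially private ($f$-DP) additive noise puts more mass on an interval of half-integer radius than a canonical noise distribution (CND). We study other sets and other radii.

For every symmetric nontrivial $f$, we prove that a Borel set of measure $2t$ receives at most the mass that the Awan–Vadhan CND gives to $[-t-1/2,\,t+1/2]$. The inequality extends to confidence sets for non-additive mechanisms on the real line, and to integer noise at every sensitivity. For no $t\in(0,1]$ can the constant $1/2$ be reduced uniformly in $f$. Under $\mu$-Gaussian DP with $\mu\to\infty$, the best probability of missing a set of fixed measure at most 1 is $e^{-(1/2+o(1))\mu^2}$, against $e^{-(1/8+o(1))\mu^2}$ for an interval.

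For intervals under $(0,\delta)$-DP, we find the exact optimum at every length with fractional part at least $1/2$, and along a sequence of lengths decreasing to 1. Finally, for every nonzero $f$ that implies no pure DP guarantee, the optimal concentration has infinite right derivative at radius $1/2$, and two intervals of total length 1 can exceed the half-integer bound.

## 1 Introduction

Differential privacy (DP), due to Dwork et al. (2006), protects individuals by randomizing the statistics that are released about them. In the $f$-DP formulation of Dong et al. (2022), a function $f$ specifies how well any test may distinguish neighboring databases. Each such guarantee limits how precisely an analyst can locate the true value of a statistic.

Awan and Ramasethu (2023) expressed this limit as an anti-concentration inequality. If $2t$ is an integer, then $f$-DP noise at sensitivity 1 falls in $(a-t,a+t]$ no more often than a CND falls in $[-t,t]$. At other radii they round up, losing at most $1/2$, and they ask what other bounds hold there.

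The inequality is also restricted to intervals. Private noise need not be unimodal, so the smallest confidence set might have many components. We show that such sets can be much better than intervals, and we bound their advantage.

**Our Contributions:** Throughout, $f$ is symmetric and nontrivial, and real statistics have sensitivity 1.

We first prove that, relative to the CND constructed by Awan and Vadhan (2023), a loss of $1/2$ in the radius accounts for all Borel sets (Theorem 5). The result also covers any mechanism whose input is a statistic ranging over $\mathbb R$, and any confidence set whose measure is always at most $2t$. It follows from an inequality for integer noise (Theorem 4), which shows that the rounded version of this CND is nearly optimal at every integer sensitivity.

We then construct noise that asymptotically attains the inequality under $\mu$-Gaussian DP as $\mu\to\infty$, for every $t>0$ with $2t\notin\{2,3,\dots\}$ (Theorem 6). Consequently, the constant $1/2$ cannot be improved uniformly in $f$ at any $t\le1$. This includes $t=1/2$ and $t=1$, where intervals incur no loss.

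Last, we turn to intervals of length $L=n+s$, where $n\ge1$ is an integer. Under $(0,\delta)$-DP the optimal mass is $\min\{1,\delta(L+s(1-s)/L)\}$ whenever $1/2\le s<1$ (Proposition 8 and Theorem 9). As $s\downarrow0$, lengthening a unit interval by $s$ gains mass of order $1/\log(1/s)$ under $(\epsilon,\delta)$-DP with $0<\delta<1$. Under $\mu$-Gaussian DP the gain has order $s\,e^{\mu\sqrt{2\log(1/s)}}$ (Corollary 11).

**Related Work:** The closest work is Awan and Ramasethu (2023), which builds on the CNDs of Awan and Vadhan (2023) and Awan and Dong (2022). Its anti-concentration argument uses threshold tests and integer shifts. Ours uses every shift up to the sensitivity, with tests adapted to the noise.

Under pure DP, optimal noise was studied by Ghosh et al. (2012), Soria-Comas and Domingo-Ferrer (2013), and Geng and Viswanath (2016). Geng et al. (2019) optimize symmetric unimodal noise under $(0,\delta)$-DP. Selvi et al. (2025) compute near-optimal $(\epsilon,\delta)$-DP noise and show that unimodal noise need not be optimal. Karwa and Vadhan (2018) bound the expected size of arbitrary private confidence sets for a normal mean, up to constant factors. Our bound concerns sets of bounded size, and it loses only an additive constant.

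Several of our ideas come from additive combinatorics. Lemma 12 contains a special case of the inequality of Pollard (1974). The comb in Section 4 is a weighted version of the classical two-scale difference basis; see Leech (1956) and Kravitz (2020) for difference bases and their continuous analogues. Konyagin and Lev (2010) study how nearly a finite set can be invariant under many translations. A logarithm appears in their problem, as it does in Section 5.

**Organization:** Section 2 fixes notation. Section 3 gives the inequality for arbitrary sets, and Section 4 shows that it is sharp. Section 5 treats intervals between the half-integers, and Section 6 discusses limitations. Complete proofs are in the appendix.

## 2 Differential Privacy Background

We follow the convention of Awan and Ramasethu (2023). A *tradeoff function* is a convex, continuous, non-decreasing $f:[0,1]\to[0,1]$ with $f(\alpha)\le\alpha$. For distributions $P$ and $Q$, the relation $T(P,Q)\ge f$ is equivalent to
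$$Q(B)\ge f(P(B))\quad\text{for every event }B.$$
This relation is preserved by postprocessing. We assume that $f$ is *nontrivial*, meaning not the identity. We also assume that it is *symmetric*, meaning that $\beta\ge f(\alpha)$ if and only if $1-\alpha\ge f(1-\beta)$. Let $c=c_f\in[0,1/2)$ solve $f(1-c)=c$.

Two families serve as examples. The guarantee $(\epsilon,\delta)$-DP corresponds to
$$f_{\epsilon,\delta}(\alpha)=\max\{0,\ e^{-\epsilon}(\alpha-\delta),\ 1-\delta-e^\epsilon(1-\alpha)\},$$
and $\mu$-Gaussian DP ($\mu$-GDP) corresponds to $G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu)$.

**Definition 1.** A real random variable $N$ is an *$f$-DP noise* if $T(N,N+m)\ge f$ for all $m\in[-1,1]$. Writing $|A|$ for the Lebesgue measure of a Borel set $A$, define the optimal miss probabilities
$$e_{\rm int}(t)=\inf_N P(N\notin(-t,t]),\qquad e_{\rm set}(t)=\inf_N\ \inf_{|A|\le2t}P(N\notin A),$$
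where $N$ ranges over all $f$-DP noises.

Let $N_f$ be the symmetric random variable whose cdf satisfies
$$F_f(x)=\tfrac12+(1-2c)x\quad(|x|\le\tfrac12),\qquad F_f(x-1)=f(F_f(x))\quad(x\le\tfrac12).$$
This is the CND constructed by Awan and Vadhan (2023), and it is an $f$-DP noise. All CNDs for $f$ have the same cdf on $\frac12\mathbb Z$. We write $H$ for the piecewise linear interpolation of these common values.

**Proposition 2** (Awan and Ramasethu, 2023, Sections 2–4). *We have $f\ge f_{0,1-2c}$. If $2t$ is a positive integer, then $e_{\rm int}(t)=2F_f(-t)$.*

We will often use the truncation $\tilde f(\alpha)=f(\min\{\alpha,1-c\})$, defined for $\alpha\ge0$.

**Lemma 3.**

1. *The function $\tilde f$ is non-decreasing and 1-Lipschitz, and $\tilde f(\alpha)\le\min\{c,\ \alpha c/(1-c)\}$.*
2. *If a distribution $\nu$ satisfies $\nu(B+m)\ge\tilde f(\nu(B))$ for all Borel $B$ and all $|m|\le1$, then it is the law of an $f$-DP noise.*
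3. *On $(-\infty,1/2]$, the function $F_f$ is convex and $H\ge F_f$.*

## 3 An Anti-Concentration Inequality for Arbitrary Sets

In this section, we prove the inequality on the integers and then pass to the real line.

### 3.1 Integer-Valued Noise

We allow the set to depend measurably on side information $W$. This generality is used within the proof, and it also lets us treat non-additive mechanisms.

**Theorem 4.** *Let $\Delta,k\ge1$ be integers. Let $N$ be integer-valued, with $T((N,W),(N+m,W))\ge f$ for all integers $|m|\le\Delta$. If $S_W\subset\mathbb Z$ always has at most $k$ elements, then*
$$P(N\notin S_W)\ \ge\ 2f\!\left(H\!\left(\frac{\Delta+1-k}{2\Delta}\right)\right)\ \ge\ P\!\left(|N_f|>\frac{k+\Delta-1}{2\Delta}\right).$$

*Proof Sketch.* Each point outside $S_W$ is compared with its $\Delta$ most likely neighbors. Grouping these comparisons by shift gives one test per shift. Averaging the tests bounds the miss probability in terms of the $k-\Delta-1$ largest probabilities of a moving average of the noise. Once $N\bmod\Delta$ is added to the side information, this becomes a problem at sensitivity 1. There the same comparison gives a recursion that reproduces $F_f$. ∎

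When $\Delta=1$, the bound is attained by rounding $N_f$ to the nearest integer for odd $k$, and rounding down for even $k$. For general $\Delta$, the $2r+1$ central values of the discrete CND $\mathrm{round}(\Delta N_f)$ carry at least as much mass as any $2r+2-\Delta$ values of a competing noise. Awan and Ramasethu (2023, Section 6) anticipated such a near-optimality result for intervals.

### 3.2 Real-Valued Noise and Confidence Sets

**Theorem 5.** *Let $M$ be a Markov kernel with $T(M(\theta),M(\theta'))\ge f$ for all $\theta,\theta'\in\mathbb R$ such that $|\theta-\theta'|\le1$. Let $(A_y)$ be a jointly measurable family of subsets of $\mathbb R$, with $|A_y|\le2t$ for every output $y$. Then*
$$\sup_{\theta\in\mathbb R}P(\theta\notin A_{M(\theta)})\ \ge\ 2f\big(H(\tfrac12-t)\big)\ \ge\ P(|N_f|>t+\tfrac12).\tag{1}$$
*In particular, both lower bounds apply to $e_{\rm set}(t)$.*

Thus, at any confidence level, the interval obtained by adding $N_f$ exceeds the smallest possible confidence set in measure by at most one unit of sensitivity.

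**Example 1** (Comparison with packing). Suppose that $P(N\in A)\ge0.95$ for a $\mu$-GDP noise, where $|A|=2t$. The standard packing argument integrates group privacy over all translates of $A$. It gives $t\ge\sum_{j\ge1}G_\mu^{\circ j}(0.95)$, which is about $1.67/\mu$ for small $\mu$. Theorem 5 gives $t\ge\Phi^{-1}(0.975)/\mu-1\approx1.96/\mu-1$ for every $\mu$. Gaussian noise achieves $t=\Phi^{-1}(0.975)/\mu$.

## 4 Sharpness Under Gaussian Differential Privacy

Proposition 2 suggests that the extra $1/2$ in (1) might be unnecessary, at least at half-integers. In this section, we show that it is needed.

**Theorem 6.** *Fix $t>0$, let $f=G_\mu$, and let $\mu\to\infty$. Then*
$$\Phi^{-1}(e_{\rm int}(t))=-\mu\lceil2t\rceil/2+o(1),$$
*while*
$$\Phi^{-1}(e_{\rm set}(t))=\begin{cases}-\mu+\Phi^{-1}(1-t)+o(1)&\text{if }t<1,\\[2pt]-\mu\lceil2t\rceil/2+o(1)&\text{if }t>1\text{ and }2t\notin\mathbb Z.\end{cases}$$
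*In both cases, $\Phi^{-1}\big(2f(H(\frac12-t))\big)$ has the same expansion as $\Phi^{-1}(e_{\rm set}(t))$.*

*Proof Sketch.* For $t<1$, put most of the mass on a short interval. Put a little mass on a comb that fills a fraction close to $t$ of the surrounding region. Every permitted shift moves that fraction of the main mass onto the comb, and only the remainder forces mass outside the set. The other cases surround a core with nested uniform layers. ∎

For $t\le1/2$, the theorem gives $e_{\rm set}(t)=e_{\rm int}(t)^{4+o(1)}$. A comb of arbitrarily small fixed measure therefore achieves the same error exponent as Gaussian noise on all of $[-1,1]$. In particular, $N_f$ cannot be replaced in (1) by an arbitrary CND, although this replacement is valid for intervals.

**Corollary 7.** *Let $0<t\le1$ and $0\le r<t+1/2$. For all sufficiently large $\mu$, there are a $\mu$-GDP noise $N$ and a set $A$ with $|A|\le2t$ such that $P(N\in A)>P(|N_{G_\mu}|\le r)$.*

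## 5 Intervals Between the Half-Integers

Theorem 6 shows that rounding up the radius of an interval is asymptotically sharp for GDP with large $\mu$. We now fix the privacy guarantee.

### 5.1 Exact Constants for Total Variation

For an integrable $p\ge0$, let $D_p(m)=\frac12\int|p(x+m)-p(x)|\,dx$. Define
$$\kappa(L)=\sup_p\frac{\int p}{\sup_{0\le m\le1}D_p(m)},$$
where $p$ ranges over nonzero such functions vanishing outside $[0,L]$. The function $\kappa$ is non-decreasing, and it equals 1 on $(0,1]$.

**Proposition 8.** *For every real random variable $N$ and every $L>0$,*
$$\sup_aP(a<N\le a+L)\le\kappa(L)\sup_{|m|\le1}\mathrm{TV}(N,N+m).$$
*Hence $1-e_{\rm int}(t)\le(1-2c)\kappa(2t)$ for every $f$. For $f=f_{0,\delta}$ with $0<\delta<1$, we have $1-e_{\rm int}(t)=\min\{1,\delta\kappa(2t)\}$.*

**Theorem 9.**

1. *Let $L=n+s$, with $n\ge1$ an integer and $0<s<1$. Then $\kappa(L)\ge L+s(1-s)/L$, with equality if $s\ge1/2$.*
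2. *For every integer $J\ge1$, we have $\kappa\big(1+\frac1{2^J-1}\big)=1+\frac1J$.*

*Proof Sketch.* The extremal density in part 1 alternates between two heights in the ratio $(n+1):n$. For the matching bound, we combine the unit shift with a random shorter shift and reduce to periodic functions. In part 2, the density halves each time the distance to the nearest endpoint doubles. ∎

Unimodal noise cannot approach these constants. If the level sets of its density are intervals of lengths $w_\lambda$, then an interval of length $L\ge1$ has mass at most
$$\int\min\{w_\lambda,L\}\,d\lambda\le L\int\min\{w_\lambda,1\}\,d\lambda=L\cdot\mathrm{TV}(N,N+1).$$

**Example 2.** Give the three thirds of $(0,3/2]$ masses $2/5$, $1/5$, and $2/5$, each spread uniformly. This is the case $n=1$, $s=1/2$ of part 1. It satisfies $(0,3/5)$-DP, which is optimal for this support, whereas uniform noise requires $\delta=2/3$. The outer thirds have total length 1 and mass $4/5$. Proposition 2 allows a single interval of that length only $3/5$.

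### 5.2 Concentration Just Above Radius One Half

The behavior in Example 2 extends well beyond total variation. Set
$$\gamma(s)=e_{\rm int}(\tfrac12)-e_{\rm int}(\tfrac{1+s}2),\qquad g(y)=\max\{\alpha\in[0,1]:f(\alpha)\le y\}.$$
If $f'(0)>0$, then $f$-DP implies pure DP with $\epsilon=-\log f'(0)$, and the upper bound below gives $\gamma(s)=O(s)$. Otherwise $\gamma$ grows faster than linearly.

**Theorem 10.** *Suppose that $c>0$, and write $\ell=\log(1/s)$. There is a constant $C$, depending on $f$, such that for all sufficiently small $s>0$,*
$$\gamma(s)\le\min\{g(s),\,C/\ell\}.$$
*If $f'(0)=0$, then also $\gamma(s)\ge g(s\ell)/(C\ell)$.*

*Proof Sketch.* For the lower bound, we mix a pure DP staircase with a small amount of the dyadic density from Theorem 9. The condition $f'(0)=0$ leaves room for its spikes. ∎

**Corollary 11.** *Suppose that $c>0$ and $f'(0)=0$. Then $\gamma(s)/s\to\infty$ as $s\downarrow0$. Some $f$-DP noise puts mass greater than $1-2c$ on two intervals of total length 1. Moreover, with constants depending on the privacy parameters,*
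$$\gamma(s)\asymp\frac1{\log(1/s)}\quad\text{for }f_{\epsilon,\delta}\text{ with }0<\delta<1,\qquad\gamma(s)\asymp s\,e^{\mu\sqrt{2\log(1/s)}}\quad\text{for }G_\mu.$$

## 6 Discussion

The exact optimality of CNDs at radius $1/2$ depends on the use of intervals. Two intervals already break it under every GDP guarantee and every $(\epsilon,\delta)$-DP guarantee with $0<\delta<1$. The near-optimality of $N_f$ is more robust: it extends to arbitrary sets and non-additive mechanisms with the same constant $1/2$, and that constant is the best possible.

**Limitations and Future Work:** Our sharpness examples for (1) take $\mu\to\infty$, so smaller losses may hold for a fixed $f$. We have not determined the asymptotics of $e_{\rm set}(t)$ when $2t\in\{2,3,\dots\}$, or $\kappa(L)$ at most lengths above 1 with fractional part below $1/2$. Theorem 5 assumes that the statistic ranges over the whole line and that the measure bound holds for every output. Bounded ranges and bounds on expected measure are different problems.

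## Appendix A. Proofs and Technical Details

**Proof of Lemma 3.**

1. By Proposition 2, the line of slope 1 through $(1-c,c)$ supports $f$. The slopes of $f$ on $[0,1-c]$ therefore lie in $[0,1]$. The upper bound follows from convexity and $f(0)=0$.
2. Let $\alpha=\nu(B)$ and $\beta=\nu(B+m)$. If $\alpha\le1-c$, then $\beta\ge f(\alpha)$ by assumption. Otherwise $\beta\ge c$. Applying the assumption to $(B+m)^c$ with shift $-m$ gives $1-\alpha\ge f(1-\beta)$, and symmetry gives $\beta\ge f(\alpha)$.
3. By the recursion and part 1, $F_f$ is convex on $[-3/2,-1/2]$ with slopes at most $1-2c$. It is thus convex on $[-3/2,1/2]$. Composition with the convex non-decreasing function $f$ gives convexity on each $[-j-3/2,-j+1/2]$, and these intervals overlap. A convex function lies below its linear interpolation. ∎

### A.1 Proofs for Section 3

For a pmf $p$ on $\mathbb Z$, let $\mathrm{Top}_j(p)$ be the sum of its $j$ largest values. This is a convex function of $p$. Define
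$$q(x)=\frac1\Delta\,p(\{x-\Delta+1,\dots,x\}),\qquad\Psi(x)=\frac1\Delta\max_B\,p(B),$$
where $B$ ranges over the $\Delta$-element subsets of $\{x-\Delta,\dots,x+\Delta\}$.

**Lemma 12.** *If $S\subset\mathbb Z$ has at most $k$ elements, then*
$$\sum_{x\notin S}\Psi(x)\ge\begin{cases}1+\frac{\Delta+1-k}{\Delta}\,\mathrm{Top}_\Delta(p)&\text{if }k\le\Delta,\\[2pt]1-\mathrm{Top}_{k-\Delta-1}(q)&\text{if }k\ge\Delta+1.\end{cases}$$

*Proof.* For finite $E\subset\mathbb Z$, put $n_E(x)=\min\{\Delta,\#(E\cap[x-\Delta,x+\Delta])\}$. We claim that
$$\sum_xn_E(x)\ge\Delta\,\#E+(\Delta+1)\min\{\#E,\Delta\}.$$
If $\#E\le\Delta$, both sides equal $(2\Delta+1)\#E$. Adding a new largest element $y$ to $E$ increases $n_E(x)$ by one at each of $x=y+1,\dots,y+\Delta$. The claim follows by induction.

Since $n_E\le\min\{\#E,\Delta\}$, we get
$$\sum_{x\notin S}n_E(x)\ge\Delta\,\#E+(\Delta+1-k)\min\{\#E,\Delta\}.$$
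Take $E=\{p>\lambda\}$ and integrate over $\lambda>0$. The integrals of $n_E(x)$, $\#E$, and $\min\{\#E,\Delta\}$ are $\Delta\Psi(x)$, $1$, and $\mathrm{Top}_\Delta(p)$ respectively. This proves the first case.

For the second, let $y_0$ maximize $q$, and let $\pi(x)$ be the point of $\{x-1,\dots,x+\Delta\}$ nearest to $y_0$. Then $\Psi(x)\ge q(\pi(x))$. The map $\pi$ takes the value $y_0$ exactly $\Delta+2$ times and every other integer value once. Therefore
$$\sum_xq(\pi(x))=1+(\Delta+1)q(y_0),\qquad\sum_{x\in S}q(\pi(x))\le(\Delta+1)q(y_0)+\mathrm{Top}_{k-\Delta-1}(q).$$
Subtracting completes the proof. ∎

Let $p_w$ be the conditional pmf of $N$ given $W=w$, and define $q_w$ and $\Psi_w$ from it.

**Lemma 13.** *Under the assumptions of Theorem 4, $P(N\notin S_W)\ge2\tilde f(X/2)$, where $X=\mathbb E\sum_{x\notin S_W}\Psi_W(x)$.*

*Proof.* Let $B_w(x)$ be the lexicographically first maximizer in the definition of $\Psi_w(x)$. For integers $|m|\le\Delta$, put
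$$R_m=\{(x,w):x\notin S_w,\ x-m\in B_w(x)\},\qquad\alpha_m=P((N+m,W)\in R_m).$$
Each $(x,w)$ with $x\notin S_w$ belongs to exactly $\Delta$ of these sets. Also,
$$\sum_m\alpha_m=\mathbb E\sum_{x\notin S_W}p_W(B_W(x))=\Delta X.$$
Privacy for the $2\Delta$ nonzero shifts and Jensen's inequality give
$$\Delta\,P(N\notin S_W)=\sum_mP((N,W)\in R_m)\ge\alpha_0+2\Delta f\!\left(\frac X2-\frac{\alpha_0}{2\Delta}\right)\ge2\Delta\tilde f(X/2).$$
The last step uses $f\ge\tilde f$ and the Lipschitz property of $\tilde f$. ∎

**Proof of Theorem 4.** Put $x_k=(\Delta+1-k)/(2\Delta)\le1/2$. Lemma 3 gives $f(H(x_k))\ge f(F_f(x_k))=F_f(x_k-1)$, which is the second inequality. For the first, note that $H(x_k)\le1-c$. By Lemma 13, it suffices to show that $X\ge2H(x_k)$.

*Case 1: $k\le\Delta$.* If $P(N\in S_W)<1-2c$, the theorem holds because its bound is at most $2c$. Otherwise $\mathbb E\,\mathrm{Top}_\Delta(p_W)\ge1-2c$, and Lemma 12 gives $X\ge1+2x_k(1-2c)=2H(x_k)$.

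*Case 2: $\Delta=1$.* Here the theorem is equivalent to
$$\mathbb E\,\mathrm{Top}_k(p_W)\le1-2F_f(-k/2).\tag{2}$$
This is trivial for $k=0$, and it holds for $k=1$ by Case 1. For $k\ge2$, Lemma 12 and induction give
$$X\ge1-\mathbb E\,\mathrm{Top}_{k-2}(p_W)\ge2F_f(1-k/2)=2H(x_k).$$

*Case 3: $\Delta\ge2$ and $k\ge\Delta+1$.* Write $j=k-\Delta-1=i\Delta+r$, with $0\le r<\Delta$. Let $N'=\lfloor N/\Delta\rfloor$ and $W'=(W,N\bmod\Delta)$. Shifting $N$ by $\pm\Delta$ shifts $N'$ by $\pm1$ and fixes $W'$. Thus (2) applies to the conditional pmf $p'_{W'}$ of $N'$.

Let $U$ be independent and uniform on $\{0,\dots,\Delta-1\}$, so that $q_W$ is the pmf of $N+U$ given $W$. Given $W'$, the pmf of $N+U$ consists of the values of $p'_{W'}/\Delta$, each repeated $\Delta$ times. By convexity of $\mathrm{Top}_j$ and by (2),
$$\mathbb E\,\mathrm{Top}_j(q_W)\le\Big(1-\frac r\Delta\Big)\mathbb E\,\mathrm{Top}_i(p'_{W'})+\frac r\Delta\,\mathbb E\,\mathrm{Top}_{i+1}(p'_{W'})\le1-2H\Big(-\frac j{2\Delta}\Big).$$
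Since $-j/(2\Delta)=x_k$, Lemma 12 gives $X\ge2H(x_k)$. ∎

**Proof of Theorem 5.** First let $N$ be real-valued, with $T((N,W),(N+m,W))\ge f$ for all $|m|\le1$. We claim that
$$P(N\notin A_W)\ge2f(H(\tfrac12-t)).\tag{3}$$

Fix $\eta\in(0,1)$ and an integer $R$ with $P(|N|\ge R)\le\eta$. On the strip $\{(x,w):-R\le x<R\}$, consider the finite measure $\mathrm{Law}(N,W)+\mathrm{Leb}\otimes\mathrm{Law}(W)$. Up to a set of measure $\eta^2$, we can approximate $\{(x,w):x\in A_w\}$ in this strip by a finite union $A'$ of products of half-open dyadic intervals with measurable sets. Markov's inequality gives $P(|A'_W|>2t+\eta)\le\eta$.

For any large power of two $\Delta$, each section $A'_w$ is a union of cells $[i/\Delta,(i+1)/\Delta)$. Let $S_w$ be the set of their indices if $|A'_w|\le2t+\eta$, and let it be empty otherwise. Then
$$P(N\in A_W)\le P(\lfloor\Delta N\rfloor\in S_W)+3\eta.$$
By postprocessing, Theorem 4 applies to $(\lfloor\Delta N\rfloor,W)$ with $k=\lceil\Delta(2t+\eta)\rceil$. Letting $\Delta\to\infty$ and then $\eta\to0$ proves (3). Taking $W$ constant gives the bound on $e_{\rm set}$.

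For a general mechanism, we use the standard device of a nearly invariant prior. Let $N$ be uniform on $[0,1/\eta]$, and let $W=M(N)$. For $|m|\le1$, the law of $(N+m,W)$ is within total variation $\eta$ of the law of $(N,M(N-m))$. Privacy and Jensen's inequality therefore give, for every event $B$,
$$P((N,W)\in B)\ge f_\eta\big(P((N+m,W)\in B)\big),\qquad f_\eta(\alpha)=f((\alpha-\eta)_+).$$

This holds for both signs of $m$. By Dong et al. (2022, Proposition 2.4), a guarantee $f_\eta=T(P,Q)$ that holds in both directions can be replaced by the symmetric tradeoff function $\hat f_\eta=\max\{T(P,Q),T(Q,P)\}$. Since $f$ is symmetric, $f_\eta\le\hat f_\eta\le f$.

Apply (3) with $\hat f_\eta$, and bound the average miss probability by its supremum over $\theta$. As $\eta\to0$, we have $\hat f_\eta\to f$ uniformly, so the corresponding values of $c$ and $H(\frac12-t)$ converge. This proves the first inequality in (1). The second follows from Lemma 3. ∎

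### A.2 Proofs for Section 4

In this subsection $f=G_\mu$, so $c=\Phi(-\mu/2)$ and $F_f(-j/2)=\Phi(-j\mu/2)$ for integers $j$. We repeatedly use that $\Phi^{-1}(Cx)=\Phi^{-1}(x)+o(1)$ as $x\downarrow0$, for fixed $C>0$.

**Lemma 14.** *Let $\rho_0$ be a distribution on a Borel subset $A_0$ of a bounded interval $I_0$, with density bounded above and away from zero on $A_0$. Fix an integer $k\ge0$. Let $A=A_0$ if $k=0$, and $A=I_0+[-k,k]$ otherwise. As $\mu\to\infty$:*

*(a) There are $\mu$-GDP noises with $\Phi^{-1}(P(N\notin A))\le-(k+\frac12)\mu+o(1)$.*

*(b) Suppose that $\rho_0\{x:x+m\notin A_0\}\le d$ for all $|m|\le1$, and fix $d'$ with $d<d'<1$. Then there are $\mu$-GDP noises with $\Phi^{-1}(P(N\notin A))\le\Phi^{-1}(d')-(k+1)\mu+o(1)$.*

*Proof.* For $1\le j\le k$, let $\rho_j$ be uniform on $I_0+[-j,j]$. Let $\rho_{k+1}$ be the standard Laplace distribution. There is a constant $C$, independent of $\mu$, such that for all Borel $B$ and $|m|\le1$,
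$$\rho_j(B)\le C\rho_{j+1}(B+m)\quad(0\le j\le k),\qquad\rho_{k+1}(B)\le C\rho_{k+1}(B+m).$$
In case (b), we can also ensure that $\rho_0(B)\le d+C\rho_0(B+m)$.

Put $K=k+2$. Set $\tau_1=CKc/(1-c)$ in case (a), and $\tau_1=CKf(d')/d'$ in case (b). Define
$$\tau_{j+1}=Cf(K\tau_j)\quad(1\le j\le k),\qquad\tau_0=1-\sum_{j=1}^{k+1}\tau_j,\qquad\nu=\sum_{j=0}^{k+1}\tau_j\rho_j.$$
For $j\ge1$ we have $\tau_j\to0$, so $\nu$ is a distribution for large $\mu$. Moreover $\nu(A^c)\le\tau_{k+1}$, and $\Phi^{-1}(\tau_{k+1})=\Phi^{-1}(\tau_1)-k\mu+o(1)$. These give the stated bounds.

It remains to check privacy, using Lemma 3. Let $\alpha=\nu(B)$ and $\beta=\nu(B+m)$, and choose $j$ with $\tau_j\rho_j(B)\ge\alpha/K$.

- If $j=k+1$, then $\beta\ge\alpha/(CK)\ge\alpha c/(1-c)\ge\tilde f(\alpha)$ for large $\mu$.
- If $1\le j\le k$, then $\alpha\le K\tau_j$. By convexity, $\beta\ge\alpha f(K\tau_j)/(K\tau_j)\ge f(\alpha)$.
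- If $j=0$, then $\beta\ge\tau_1\alpha/(CK)$. This is at least $\tilde f(\alpha)$ in case (a), and in case (b) when $\alpha\le d'$.
- In case (b) with $\alpha>d'$, we have $\rho_0(B)\ge(d+d')/2$ for large $\mu$. Hence $\beta\ge\tau_0(d'-d)/(2C)\ge c\ge\tilde f(\alpha)$.

None of the thresholds on $\mu$ depends on $B$ or $m$. ∎

**Proof of Theorem 6.** *Intervals.* Proposition 2 gives $e_{\rm int}(t)\ge2\Phi(-\mu\lceil2t\rceil/2)$, with equality when $2t$ is an integer.

If $2t=2k+s$ with $0<s<1$, apply Lemma 14(a) with $\rho_0$ uniform on $A_0=I_0=[0,s]$.

If $2t=2k+1+s$ with $0<s<1$, take $A_0=I_0=[0,1+s]$ and
$$\rho_0=\tfrac{1-\eta}2\,\mathrm{Unif}[0,s]+\tfrac{1-\eta}2\,\mathrm{Unif}[1,1+s]+\eta\,\mathrm{Unif}(I_0).$$
Every shift with $|m|\le1$ keeps one of the two end pieces inside $I_0$. Lemma 14(b) thus applies with $d=(1+\eta)/2$, and $d'$ can be taken arbitrarily close to $1/2$. In both cases $A$ is an interval of length $2t$, and the upper bound matches the lower bound.

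*Sets with $t<1$.* Since $H(\frac12-t)\to1-t$, Theorem 5 gives the lower bound. For the upper bound, take $0<b<t$ and a small $s>0$. Define
$$Z=\bigcup_{i\in\mathbb Z}[is,(i+b)s],\qquad A_0=[0,s]\cup\big(Z\cap[-1,1+s]\big),$$
$$\rho_0=(1-s)\,\mathrm{Unif}[0,s]+s\,\mathrm{Unif}(A_0).$$
For small $s$, we have $|A_0|\le s+b(2+2s)\le2t$. For $|m|\le1$, the interval $[m,m+s]$ lies in $[-1,1+s]$ and meets $Z$ in measure $bs$. Lemma 14(b) therefore applies with $k=0$ and $d=1-(1-s)b$. We can take $d'$ arbitrarily close to $1-t$.

*Sets with $n<2t<n+1$, where $n\ge2$ is an integer.* Linear interpolation gives
$$H(\tfrac12-t)\ge(n+1-2t)\,\Phi(-(n-1)\mu/2).$$
Hence $\Phi^{-1}(2f(H(\frac12-t)))\ge-(n+1)\mu/2+o(1)$. The result follows from $2f(H(\frac12-t))\le e_{\rm set}(t)\le e_{\rm int}(t)$. ∎

**Proof of Corollary 7.** By increasing $r$ and slightly decreasing $t$, we may assume that $1/2<r<t+1/2$ and $t<1$. Then $P(|N_f|>r)=2f(F_f(1-r))$, and $F_f(1-r)\to3/2-r>1-t$. Theorem 6 gives $e_{\rm set}(t)<P(|N_f|>r)$ for large $\mu$. ∎

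### A.3 Proofs for Section 5

**Proof of Proposition 8.** Let $I=(a,a+L]$, and let $U$ be independent and uniform on $(0,1)$. Replacing $N$ by $N-\eta U$ does not increase the total variation distances, and $P(N-\eta U\in I)\to P(N\in I)$ as $\eta\downarrow0$. We may therefore assume that $N$ has a density $p$.

Fix $m\in(0,1]$. For almost every $x$, the sequence $(p(x+jm))_{j\in\mathbb Z}$ tends to zero in both directions. Setting it to zero outside a block of consecutive indices does not increase its variation. Integrating over $x\in[0,m)$ gives $D_{p1_I}(m)\le D_p(m)=\mathrm{TV}(N,N+m)$. This proves the first claim, and Proposition 2 gives the second.

Conversely, let $p$ be a probability density on $[0,L]$ with $\sup_{0\le m\le1}D_p(m)=1/\kappa'$, and let $\lambda<\min\{1,\delta\kappa'\}$. Mix $p$, with weight $\lambda$, with a uniform distribution on a sufficiently long interval. The result is $(0,\delta)$-DP and gives $(0,L]$ mass at least $\lambda$. ∎

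**Proof of Theorem 9, part 1.** Let $E=\bigcup_{j=0}^n[j,j+s]$ and $p=n1_{[0,L]}+1_E$. Under a shift by $1-u\in[0,1]$, each of the first $n$ components of $E$ overlaps the next in length at least $s-u$. Thus
$$D_p(1-u)\le n(1-u)+(s+nu)=L.$$
Since $\int p=nL+(n+1)s$, we obtain
$$\kappa(L)\ge\kappa_0:=n+(n+1)s/L=L+s(1-s)/L.$$

Now suppose that $s\ge1/2$. Let $u$ be uniform on $[0,1-s]$, and put $b=2s/L\le1$. For the matching upper bound, it suffices to prove that every integrable $p\ge0$ on $[0,L]$ satisfies
$$\Lambda(p):=(\kappa_0-b)D_p(1)+b\,\mathbb ED_p(1-u)-\int p\ \ge\ 0.$$

*Step 1: reduction to periodic functions.* Let $\varphi(x)=\max_{j\in\mathbb Z}p(x+j)$ and $\hat p=\varphi1_{[0,L]}\ge p$. Then $D_{\hat p}(1)=\int_0^1\varphi\le D_p(1)$. Also, $D_{\hat p}(m)\le D_p(m)+\int(\hat p-p)$ for every $m$. As $b\le1$, it follows that $\Lambda(\hat p)\le\Lambda(p)$.

*Step 2: the shorter shifts.* Define
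$$r=\varphi1_{[0,s]},\qquad R=\int_0^s\varphi,\qquad\Gamma=\int_s^1\varphi,\qquad z_u=\int_{-u}^0\varphi+\int_s^{s+u}\varphi.$$
Separating the two boundary pieces from the overlap gives
$$2D_{\hat p}(1-u)=2(R+\Gamma)-z_u+\int_0^{n-1+s+u}|\varphi(x)-\varphi(x-u)|\,dx.$$
The domain of integration contains the $n$ nonoverlapping intervals $[j,j+s+u]$, $0\le j<n$. By periodicity and the triangle inequality, each contributes at least $2D_r(u)-z_u$. Therefore
$$D_{\hat p}(1-u)\ge R+\Gamma+nD_r(u)-\tfrac{n+1}2z_u.$$
A point $x\in(s,1)$ is counted, modulo 1, in the two integrals defining $z_u$ with probabilities $(x-s)/(1-s)$ and $(1-x)/(1-s)$. Hence $\mathbb Ez_u=\Gamma$.

*Step 3: a rearrangement bound.* For Borel $E\subset[0,s]$, the map $x\mapsto|E\cap[0,x]|$ is 1-Lipschitz, and it carries Lebesgue measure on $E$ to Lebesgue measure on $[0,|E|]$. The measure of the set of pairs within distance $1-s$ is therefore no larger for $E$ than for $[0,|E|]$. This is a simple case of Riesz's rearrangement inequality. Since $u\le s$ and $|E|\le s$, it gives
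$$\mathbb ED_{1_E}(u)\ge\mathbb E\min\{u,|E|\}\ge\frac{|E|\,\mathbb Eu}{s}=\frac{1-s}{2s}|E|.$$
Integrating over the level sets of $r$ yields $\mathbb ED_r(u)\ge(1-s)R/(2s)$.

Finally, $\int\hat p=n(R+\Gamma)+R$. Combining the three steps,
$$\Lambda(p)\ge\frac{(n+1)s}L(R+\Gamma)+\frac{n(1-s)}LR-\frac{(n+1)s}L\Gamma-R=0.\qquad∎$$

**Proof of Theorem 9, part 2.** Put $s=1/(2^J-1)$ and $L=1+s=2^Js$. For $p$ supported on $[0,L]$ and symmetric about $L/2$,
$$D_p(L-y)=\int p-V(y),\qquad V(y)=\int_0^y\min\{p(x),p(y-x)\}\,dx.$$
The shifts in $[0,1]$ correspond to $y\in[s,L]$.

For the upper bound, averaging $p$ with its reflection does not increase $D_p$. We may thus take $p$ to be a symmetric probability density. We have $V(s)\le\int_0^sp$ and $V(y)\le2\int_{y/2}^yp$. Consequently,
$$\frac12=\int_0^{2^{J-1}s}p\ \ge\ V(s)+\frac12\sum_{j=1}^{J-1}V(2^js)\ \ge\ \frac{J+1}2\inf_{s\le y\le L}V(y).$$
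Hence $\sup_{0\le m\le1}D_p(m)\ge J/(J+1)$.

For the lower bound, let $h=1$ on $[0,s]$ and $h=2^{-j}$ on $(2^{j-1}s,2^js]$ for $j\ge1$. Define $p(x)=h(\min\{x,L-x\})$ on $[0,L]$. Then $\int p=(J+1)s$, and $p\ge h$ on $[0,L]$. Since $h(2x)=h(x)/2$ for $x>s/2$, the integral $\int_{y/2}^yh$ equals $s/2$ for every $y\ge s$. Therefore $V(y)\ge2\int_{y/2}^yh=s$, and $D_p(m)\le Js$ for all $m\in[0,1]$. ∎

**Proof of Theorem 10.** *Upper bound.* If $|B|=s$, then every $f$-DP noise satisfies
$$f(P(N\in B))\le\int_0^1P(N+m\in B)\,dm\le s.$$
Splitting an interval of length $1+s$ into lengths $1$ and $s$ gives $\gamma(s)\le g(s)$. Proposition 8, Theorem 9, and the monotonicity of $\kappa$ give $\gamma(s)\le1/\lfloor\log_2(1+1/s)\rfloor$.

*The construction.* Assume that $f'(0)=0$. First let $s=1/(2^J-1)$ and $\omega=1/(J+1)$. Normalize the dyadic function from the preceding proof and center it on $I=(-\frac{1+s}2,\frac{1+s}2]$. The resulting distribution $\rho$ has density at most $\omega/s$. Its total variation distance from each permitted shift is at most $1-\omega$.

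For small $\eta>0$, let $\tau$ solve $\tau=f(1-\tau-\eta\omega)$. Comparing the two sides at $c-\eta\omega$ and at $c$ shows that $c-\eta\omega\le\tau\le c$. Put $\alpha_1=1-\tau-\eta\omega\le1-c$. By Lemma 3, $\tau\le\alpha_1c/(1-c)$, which rearranges to
$$\tau\le c(1-\eta\omega).\tag{4}$$

Let $c'=\tau/(1-\eta)$ and $b=(1-c')/c'$. Let $\sigma$ have density $(1-2c')b^{-|j|}$ on $(j-\frac12,j+\frac12]$ for each $j\in\mathbb Z$. This is the Tulap distribution for $(\log b,0)$-DP, so its total variation distance from each permitted shift is at most $1-2c'$. Set
$$\nu=(1-\eta)\sigma+\eta\rho.$$
By (4),
$$\nu(I)\ge1-2\tau\ge1-2c+2c\eta\omega.\tag{5}$$

As $\eta\to0$, we have $c'\to c\in(0,1/2)$ uniformly in $J$. There are thus constants $C_1$ and $\eta_0>0$, depending only on $f$, such that for $\eta\le\eta_0$:

- $1<b\le C_1$ and $2\eta\le\alpha_1$;
- the density of $(1-\eta)\sigma$ is at least $1/C_1$ on $[-2,2]$;
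- $f(2\eta)\le\eta/C_1$, which uses $f'(0)=0$.

Choose $\eta=\min\{\eta_0,\frac12g(s/(C_1\omega))\}$. Then
$$f(2\eta)\le\min\{\eta,\ s/\omega\}/C_1.\tag{6}$$

*Privacy.* Let $\alpha=\nu(B)$ and $\beta=\nu(B+m)$, where $|m|\le1$. We consider three ranges of $\alpha$.

If $\alpha\le2\eta$, comparing densities gives $\beta\ge\alpha/K$, where $K=C_1(1+\eta\omega/s)$. By (6), $Kf(2\eta)\le2\eta$. Convexity then gives $\beta\ge f(\alpha)$.

If $2\eta\le\alpha\le\alpha_1$, use $\sigma(B+m)\ge\sigma(B)/b$ and $\rho(B+m)\ge(\rho(B)-1+\omega)_+$. Together they give
$$\beta\ge\frac{\alpha-\eta(1-\omega)}b.$$
The right side is at least $f(2\eta)$ at $\alpha=2\eta$, by (6). It equals $\tau=f(\alpha_1)$ at $\alpha=\alpha_1$. By convexity, it dominates $f$ between these points.

If $\alpha\ge\alpha_1$, the total variation bounds give
$$\beta\ge\alpha-(1-\eta)(1-2c')-\eta(1-\omega)=f(\alpha_1)+\alpha-\alpha_1\ge\tilde f(\alpha).$$

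By Lemma 3, $\nu$ is $f$-DP, so (5) gives $\gamma(s)\ge2c\eta\omega$. The function $g$ is concave, non-decreasing, and takes values in $[0,1]$. Thus multiplying its argument by a constant changes it by at most a constant factor. Since $\omega\asymp1/\ell$, we obtain $\gamma(s)\ge g(s\ell)/(C\ell)$.

For general small $s$, choose $1/(2^J-1)\in[s/3,s]$ and use the monotonicity of $\gamma$. ∎

**Proof of Corollary 11.** Since $f'(0)=0$, we have $g(y)/y\to\infty$ as $y\downarrow0$. Theorem 10 then gives $\gamma(s)/s\to\infty$.

Choose $s=1/(2^J-1)$ with $\gamma(s)>s$. Some $f$-DP noise gives mass greater than $1-2c+s$ to an interval of length $1+s$. Cut this interval into $2^J$ pieces of length $s$, and remove one of mass at most $2^{-J}<s$. What remains is a union of at most two intervals, with total length 1 and mass greater than $1-2c$.

For $f_{\epsilon,\delta}$ we have $g\ge\delta$, so the bounds of Theorem 10 both have order $1/\ell$. For $G_\mu$, Mills' ratio gives
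$$g(y)=\Phi(\Phi^{-1}(y)+\mu)\asymp y\,e^{\mu\sqrt{2\log(1/y)}}.$$
Since $\sqrt{\ell-\log\ell}=\sqrt\ell-o(1)$, we have $g(s\ell)/\ell\asymp g(s)$, and the bounds match again. ∎
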